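\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\argmin}{\mathop{\mathrm{argmin}}\limits}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\eos}{\hfill$\square$}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{\LARGE \bf Proximal dynamics without dwell time:\\ Exact convergence conditions in Multi-Agent Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

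\begin{document}
\maketitle

\begin{abstract}
In many networked systems, each agent trades off a private convex cost against its distance from an average of its neighbors. Repeating this trade-off gives proximal dynamics. When finitely many row-stochastic networks share an equilibrium, these dynamics are known to converge under slow switching and a regularity assumption. In this paper, we remove both restrictions and determine how far the conclusion extends. For every compact family of strongly connected networks with self-loops, we prove a dichotomy. Either the dynamics converge under arbitrary switching for all convex costs with a common equilibrium, or there are such costs for which no dwell time suffices. An inequality on the network Laplacians decides between the two cases. It holds for all finite families and all balanced families. If the agents choose their weights independently, it holds exactly when the Laplacian rows of each agent span a polytope. For a large class of costs, we also characterize the convergent network sequences with no assumption on connectivity or self-loops. A three-robot example illustrates the results.
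\end{abstract}

\section{Introduction}

\subsection{Motivation: Equilibrium seeking over changing networks}
Individuals who form opinions, sensors that fuse data and robots that move as a team all balance an objective of their own against the wish to stay close to their neighbors. A basic model of this behavior lets each agent average the states it receives and then apply the proximal operator of its cost \cite{G18}. The resulting equilibria are compromises, in which the agents generally disagree.

In such systems, links fail and agents retune their weights without consulting each other. A bound on the switching speed is then hard to enforce, and so is a choice of weights that depends on the whole graph. It is therefore useful to know when the dynamics converge with neither.

\subsection{Literature overview: Network games and common fixed points}
Grammatico \cite{G18} proved convergence of time-varying proximal dynamics for doubly stochastic networks with a common equilibrium. Cenedese, Kawano, Grammatico and Cao \cite[Th.~1]{CKGC} treated finitely many row-stochastic networks. They assumed a large dwell time, linearly regular update operators, and proximal weights adapted to each network. The follow-up paper \cite[Sec.~IV-C]{CBKGC} allows arbitrary sequences of strongly connected networks. It leaves convergence of the original dynamics unresolved, and studies dynamics modified through the left Perron vector of the current network. Coupling constraints are considered in \cite{CBGC}.

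More is known when the costs have a common minimizer, so that the equilibrium is a consensus. This case is covered by results on constrained consensus \cite{NOP,NL} and on common fixed points of paracontractions \cite{FM,PCC}, in which each agent applies one fixed map. Finitely many paracontractions in a common norm, with a common fixed point, can be iterated in any order \cite{EKN}. For linear averaging, quadratic Lyapunov functions weighted by absolute probability sequences were developed in \cite{TN}, and the existence of uniformly positive weights was characterized in \cite{PFT}.

\subsection{Contribution of the paper}
We study the unmodified dynamics, with equilibria that need not be a consensus.
\begin{itemize}
\item Theorem~\ref{th:main} characterizes the compact families of networks and proximal weights on which the dynamics converge for all convex costs with a common equilibrium. On these families no dwell time is needed, and on the others no dwell time suffices.
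\item Consequently, \cite[Th.~1]{CKGC} holds without dwell time, linear regularity, compact constraints or adapted weights (Corollary~\ref{cor:finite}). With adapted weights and regularity, convergence is linear under arbitrary switching (Proposition~\ref{prop:balanced}).
\item In the generality of \cite{CBKGC}, the unmodified dynamics can fail to converge, already for three agents in the plane on a complete graph.
\item Theorem~\ref{th:sequence} characterizes, among all sequences of row-stochastic matrices, those that give convergence for all costs and weights satisfying a polyhedrality assumption.
\end{itemize}
The weighted Lyapunov function that we use comes from \cite{TN,NL}. Our counterexamples build on the classical fact that projections onto a slowly turning line can rotate a vector with little loss of length. The main new ingredients are the condition in Definition~\ref{def:tame} and the proof that it captures exactly when such a rotation can occur in a network game.

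\subsection{Organization of the paper}
Section~\ref{sec:scenario} gives a non-convergent example, and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} contains the main result, while Section~\ref{sec:general} treats general network sequences. Section~\ref{sec:revisited} returns to the example and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\subsection{Basic notation}
We let $\bN=\{0,1,\dots\}$. The indices $i,j$ range over the agents $1,\dots,N$, with $N\ge2$. The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\one$, and $\mathbf e_j$ is the $j$-th coordinate vector. States are stacked as $\bx=[x^1;\cdots;x^N]$. A polytope is the convex hull of finitely many points, and a polyhedron is an intersection of finitely many closed half-spaces.

\subsection{Operator-theoretic notation}
For a convex function $f$, we write $\dom f$ for its domain and $\partial f$ for its subdifferential. For a set $\mathcal C$, $\iota_{\mathcal C}$ is its indicator function and $\dist(\cdot,\mathcal C)$ is the Euclidean distance to it. The fixed points of a map $T$ form the set $\fix(T)$.

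\section{Motivating scenario: Three robots that never settle}
\label{sec:scenario}

Three planar robots have stations $\bar x^i=(\cos\frac{2\pi i}{3},\sin\frac{2\pi i}{3})$. Each is rewarded for moving outward, pays for its distance from its station, and is confined to $\mathcal X^i=\bar x^i+[-1,1]^2$:
\begin{equation}\label{eq:robotcost}
f^i(y)=\tfrac14\|y-\bar x^i\|-\langle\bar x^i,y\rangle+\iota_{\mathcal X^i}(y).
\end{equation}
The communication weights depend on a unit vector $\omega$:
\begin{equation}\label{eq:robotweights}
a_{i,j}(\omega)=\tfrac13+\tfrac16\langle\bar x^j,\omega\rangle\in[\tfrac16,\tfrac12].
\end{equation}
At time $k$, robot $i$ moves to the minimizer of $f^i(y)+\frac12\|y-\sum_ja_{i,j}(\omega(k))x^j(k)\|^2$.

Note that $\sum_ja_{i,j}(\omega)\bar x^j=\omega/4$. Hence, if $x^i(k)=\bar x^i+v(k)$ for all $i$, with $\|v(k)\|\le1$, the same holds at time $k+1$. The vector $v(k+1)$ has the direction of $u(k):=v(k)+\omega(k)/4$ and length $\max\{\|u(k)\|-\frac14,0\}$. In particular, $v=0$ is an equilibrium for every $\omega$.

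Now let $\|v(0)\|=1$, and let $\omega(k)$ be the direction of $v(k)$ turned counterclockwise by $\theta_k=1/(k+1)$. Then
\[
\|v(k+1)\|\ge\|v(k)\|-\tfrac14(1-\cos\theta_k)\ge\|v(k)\|-\tfrac18\theta_k^2,
\]
so $\|v(k)\|>3/4$ for all $k$. At step $k$, the vector $v$ turns by an angle in $(0,\theta_k)$ whose sine is $\sin\theta_k/(4\|u(k)\|)\ge\frac15\sin\theta_k$. These angles tend to zero and have infinite sum, so the robots circle their stations forever. Thus a common equilibrium and a complete graph do not guarantee convergence.

\section{Technical setup and problem formulation}
\label{sec:setup}

Agent $i$ has a state $x^i\in\bR^n$ and a cost $f^i$, which includes the indicator of its constraint set.

\begin{assumption}[Local costs]\label{ass:cost}
Each $f^i:\bR^n\to\bR\cup\{\infty\}$ is proper, lower semi-continuous and convex. \eos
\end{assumption}

A \emph{mode} is a pair $m=(P,Q)$, where $P=[a_{i,j}]$ is a row-stochastic matrix and $Q=\mathrm{diag}(q_1,\dots,q_N)\succ0$ collects the proximal weights. As in \cite[Sec.~V]{CKGC}, $Q$ is diagonal so that the update is distributed. The mode defines the map $T_m$ with components
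\[
T^i_m(\bx):=\argmin_{y\in\bR^n}\ f^i(y)+\tfrac{q_i}{2}\big\|y-\textstyle\sum_ja_{i,j}x^j\big\|^2 .
\]
Given a family $\cM$ of modes and a switching signal $\sigma:\bN\to\cM$, the proximal dynamics are
\begin{equation}\label{eq:dyn}
\bx(k+1)=T_{\sigma(k)}(\bx(k)).
\end{equation}
We write $\sigma(k)=(P(k),Q(k))$. The signal has \emph{dwell time} $\tau$ if its switching instants are more than $\tau$ steps apart.

\begin{definition}[Equilibria \cite{G18,CKGC}]
A network equilibrium (NWE) of mode $m$ is a point of $\fix(T_m)$. A persistent network equilibrium (PNWE) is a point of $\cE:=\bigcap_{m\in\cM}\fix(T_m)$. \eos
\end{definition}

\begin{assumption}[Existence of PNWE]\label{ass:pnwe}
$\cE\ne\emptyset$. \eos
\end{assumption}

A dimension $n$ together with costs satisfying Assumptions~\ref{ass:cost} and~\ref{ass:pnwe} is called an \emph{admissible game} for $\cM$.

Let $L_m:=Q(P-I)$, which is a weighted Laplacian up to sign. By the optimality conditions, $\bar\bx$ is an NWE of mode $m$ if and only if, for all $i$,
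\begin{equation}\label{eq:pull}
g^i_m:=\textstyle\sum_j[L_m]_{i,j}\,\bar x^j\in\partial f^i(\bar x^i).
\end{equation}
We call $g^i_m$ the \emph{pull} of the network on agent $i$. All pulls vanish at a consensus. At a general PNWE they can change with the mode, as they do in Section~\ref{sec:scenario}. Our problem is to find the families $\cM$ for which \eqref{eq:dyn} nevertheless converges in every admissible game.

\section{Time-varying proximal dynamics}
\label{sec:main}

\subsection{Time-varying setup}

\begin{assumption}[Compact family]\label{ass:family}
The set $\cM$ is compact. In each of its modes, $P$ has a positive diagonal and a strongly connected graph. \eos
\end{assumption}

By compactness, there is $\alpha\in(0,1)$ such that, in every mode, the arcs with $a_{i,j}\ge\alpha$ form a strongly connected graph with all self-loops. This already forces the agents to slow down.

\begin{lemma}[Square-summable steps]\label{lem:energy}
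Under Assumptions~\ref{ass:cost}--\ref{ass:family}, every trajectory of \eqref{eq:dyn} satisfies
\[
\textstyle\sum_{k=0}^\infty\|\bx(k+1)-\bx(k)\|^2\le\alpha^{-N}\dist(\bx(0),\cE)^2 .
\]
\eos
\end{lemma}

\subsection{Convergence under arbitrary switching}

For $\nu\in\bR^N$ and $m\in\cM$, define
\[
s_i(\nu):=\max_{m'\in\cM}(L_{m'}\nu)_i,\quad
\gamma_i(m,\nu):=s_i(\nu)-(L_m\nu)_i .
\]
The \emph{gap} $\gamma_i(m,\nu)$ is non-negative, and it is Lipschitz in $\nu$ uniformly in $m$. If $\nu_j=\langle\bar x^j,y\rangle$, the gap is the amount by which the pull on agent $i$ in direction $y$ falls short of the largest one available in $\cM$.

\begin{definition}[Tame family]\label{def:tame}
The family $\cM$ is tame if for every $\nu\in\bR^N$ there are $c,\rho>0$ such that
\begin{equation}\label{eq:tame}
\sum_i\gamma_i(m,\nu)\le c\Big(\sum_i\gamma_i(m,\nu^i)+\sum_{i,j}\|\nu^i-\nu^j\|^2\Big)
\end{equation}
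for all $m\in\cM$ and all $\nu^1,\dots,\nu^N\in\bR^N$ within distance $\rho$ of $\nu$. \eos
\end{definition}

In words, the agents cannot remove almost all of the gap by small changes of direction, unless they pay for it in disagreement. The condition involves neither the costs nor the dimension $n$. We can now state the main result.

\begin{theorem}[Switching dichotomy]\label{th:main}
Under Assumption~\ref{ass:family}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cM$ is tame.
\item[(ii)] For every admissible game, initial condition and switching signal, the trajectory of \eqref{eq:dyn} converges.
\item[(iii)] For every admissible game and initial condition, there is $\tau$ such that the trajectory converges for every signal with dwell time $\tau$.
\end{enumerate}
The limit in (ii) is an NWE of every mode that is a cluster point of $(\sigma(k))_{k\in\bN}$. If $\cM$ is not tame, then (iii) fails for $n=N+2$, Lipschitz costs restricted to closed balls, and a feasible initial condition. \eos
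\end{theorem}

Tameness is easy to check in several cases. Let $\cL_i\subset\bR^N$ be the convex hull of the $i$-th rows of the matrices $L_m$, $m\in\cM$. We call $\cM$ a \emph{product family} if, for all $m_1,\dots,m_N\in\cM$, it contains the mode in which each agent $i$ takes its row of $P$ and its weight $q_i$ from $m_i$. This models agents that choose their weights independently.

\begin{proposition}[Tests for tameness]\label{prop:tests}
Let Assumption~\ref{ass:family} hold.
\begin{enumerate}
\item[(a)] If the set $\{L_m^\top\one\mid m\in\cM\}$ is finite, then $\cM$ is tame.
\item[(b)] If every $\cL_i$ is a polytope, then $\cM$ is tame.
\item[(c)] A product family is tame if and only if every $\cL_i$ is a polytope. \eos
\end{enumerate}
\end{proposition}

Theorem~\ref{th:main} and part (a) give at once the following strengthening of \cite[Th.~1]{CKGC}.

\begin{corollary}[Finitely many modes]\label{cor:finite}
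Let Assumptions~\ref{ass:cost}--\ref{ass:family} hold with $\cM$ finite. Then every trajectory of \eqref{eq:dyn} converges. If each mode occurs infinitely often, the limit is a PNWE. \eos
\end{corollary}

\subsection{Balanced modes}

A mode is \emph{balanced} if $L_m^\top\one=0$, that is, if $q:=Q\one$ satisfies $P^\top q=q$.

\begin{remark}
Doubly stochastic networks with $Q=I$ are balanced. So are the modes obtained from diagonal solutions of the matrix inequality in \cite{CKGC}, which for some $\eta\in(0,1)$ reads
\[
R:=(2\eta-1)Q+(1-\eta)(P^\top Q+QP)-P^\top QP\succcurlyeq0 .
\]
Indeed, $\one^\top R\one=0$, and hence $0=R\one=\eta(q-P^\top q)$. \eos
\end{remark}

\begin{proposition}[Balanced families]\label{prop:balanced}
Let Assumptions~\ref{ass:cost}--\ref{ass:family} hold, with all modes balanced. Then $\fix(T_m)=\cE$ for all $m\in\cM$, and every trajectory converges to a PNWE, whatever the signal. Suppose also that, for some $\kappa\ge1$, the linear regularity bound $\dist(\bx,\fix(T_m))\le\kappa\|\bx-T_m(\bx)\|$ holds for all $\bx$ and $m$. Then, with $K:=\kappa^2\alpha^{-N}$,
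\[
\dist(\bx(k),\cE)^2\le K(1-1/K)^k\,\dist(\bx(0),\cE)^2 .
\]
\eos
\end{proposition}

\section{Beyond strongly connected networks}
\label{sec:general}

We now drop Assumption~\ref{ass:family}. The matrices $P(k)$ are arbitrary row-stochastic matrices, and $\cM$ is the set of modes that occur. In exchange, we restrict the pulls.

\begin{assumption}[Polyhedral pulls]\label{ass:poly}
There is $\bar\bx\in\cE$ such that, for each $i$, all pulls $g^i_{\sigma(k)}$ lie in one polyhedron $\mathcal K_i\subseteq\partial f^i(\bar x^i)$. Moreover, for each $i$, $\dom f^i$ is closed or $\sup_kq_i(k)<\infty$. \eos
\end{assumption}

\begin{remark}\label{rem:poly}
If $\cE\neq\emptyset$, the polyhedra exist in each of the following cases: $\cM$ is finite; $\bar\bx$ is a consensus; $n=1$ or $N=2$, since the pulls on an agent are then collinear. They also exist if each $f^i$ is a maximum of finitely many differentiable convex functions plus the indicator of a polyhedron, since $\partial f^i(\bar x^i)$ is then itself a polyhedron. \eos
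\end{remark}

Let $\Phi(t,k):=P(t-1)\cdots P(k)$ for $t>k$, and $\Phi(k,k):=I$.

\begin{definition}[Lasting influence]
The sequence $(P(k))_{k\in\bN}$ has lasting influence if $\Phi(\infty,k):=\lim_{t\to\infty}\Phi(t,k)$ exists for every $k$, and the vectors
\begin{equation}\label{eq:p}
p(k):=\tfrac1N\Phi(\infty,k)^\top\one
\end{equation}
satisfy $\liminf_{k\to\infty}p_j(k)>0$ for all $j$. \eos
\end{definition}

The limits need not have rank one, so the network may split into groups.

\begin{theorem}[General network sequences]\label{th:sequence}
Let $(P(k))_{k\in\bN}$ be any sequence of row-stochastic matrices.
\begin{enumerate}
\item[(i)] If it has lasting influence, then every trajectory of \eqref{eq:dyn} converges, for all costs and weights satisfying Assumptions~\ref{ass:cost} and~\ref{ass:poly}. The limit is an NWE of every mode that is a cluster point of $(\sigma(k))_{k\in\bN}$.
\item[(ii)] Otherwise, for $n=1$ and $f^i(y)=y^2/2$, there are weights $Q(k)$ such that these assumptions hold and the trajectory from $\one$ does not converge. \eos
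\end{enumerate}
\end{theorem}

With self-loops, the condition can be read from the flows across cuts. Following \cite{PFT}, the sequence is \emph{approximately reciprocal} if there are $c,\beta>0$ such that
\[
c\sum_{k=k_0}^{k_1}\sum_{i\in S,\,j\notin S}a_{i,j}(k)\le\sum_{k=k_0}^{k_1}\sum_{i\notin S,\,j\in S}a_{i,j}(k)+\beta
\]
for every set $S$ of agents and all $k_0\le k_1$.

\begin{corollary}\label{cor:recip}
If $\inf_{i,k}a_{i,i}(k)>0$, then Theorem~\ref{th:sequence} holds with approximate reciprocity in place of lasting influence. \eos
\end{corollary}

This allows vanishing link weights and arbitrarily long periods without communication.

\section{The three-robot scenario revisited}
\label{sec:revisited}

\subsubsection{Failure of tameness}
Let $X$ be the matrix with rows $(\bar x^j)^\top$. For the family \eqref{eq:robotweights}, with $Q=I$, we have $\gamma_i(\omega,Xv)=\frac14(\|v\|-\langle\omega,v\rangle)$. Take $\nu=X\omega_0$ and $\nu^i=X\omega$, where $\omega\ne\omega_0$ are nearby unit vectors. In mode $\omega$, the right side of \eqref{eq:tame} is zero and the left side is positive. By Theorem~\ref{th:sequence} and Remark~\ref{rem:poly}, no example satisfying Assumptions~\ref{ass:cost}--\ref{ass:family} can have fewer agents or a smaller dimension.

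\subsubsection{Quantized weights}
If $\omega$ ranges over a finite set of directions, however fine, the robots converge by Corollary~\ref{cor:finite}. These modes are not balanced and the costs have no common minimizer, so this does not follow from \cite{G18} or \cite{FM}.

\subsubsection{A polyhedral cost}
If the Euclidean norm in \eqref{eq:robotcost} is replaced by the $1$-norm, then $\bar\bx$ is still a PNWE. By Theorem~\ref{th:sequence}, the robots now converge for every sequence of unit vectors $\omega(k)$.

\section{Conclusion and Outlook}
\label{sec:conclusion}
For compact families of strongly connected networks with self-loops, a dwell time plays no role in guaranteeing convergence for all admissible games. What matters is whether the family is tame, and every finite family is. Both of our characterizations are worst-case statements: Theorem~\ref{th:main} ranges over all costs, and Theorem~\ref{th:sequence} over all proximal weights, including unbounded ones. An exact condition on network sequences for fixed weights remains open, as does the case of matrix-valued proximal weights.

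\appendix

\subsection*{A basic inequality}
Fix $\bar\bx\in\cE$, put $\xi^i(k):=x^i(k)-\bar x^i$, and define
\[
h^i_m(v):=f^i(\bar x^i+v)-f^i(\bar x^i)-\langle g^i_m,v\rangle .
\]
By \eqref{eq:pull}, $h^i_m\ge0=h^i_m(0)$. We omit the argument $k$ of $a_{i,j}$ and $q_i$. Since $\sum_ja_{i,j}\bar x^j=\bar x^i+g^i_{\sigma(k)}/q_i$, expanding the square in the definition of $T^i_{\sigma(k)}$ shows that $\xi^i(k+1)$ minimizes
\[
v\mapsto\textstyle\sum_ja_{i,j}\|v-\xi^j(k)\|^2+\frac2{q_i}h^i_{\sigma(k)}(v).
\]
Let $\Delta_i(k)\ge0$ be the minimum value, and $D(k):=\sum_i\Delta_i(k)$. The function above minus $\|v\|^2$ is convex, so for all $z\in\bR^n$,
\begin{multline}\label{eq:basic}
\|\xi^i(k+1)-z\|^2+\Delta_i(k)\\
\le\textstyle\sum_ja_{i,j}\|\xi^j(k)-z\|^2+\frac2{q_i}h^i_{\sigma(k)}(z).
\end{multline}

An \emph{absolute probability sequence} is a sequence of probability vectors with $p(k)^\top=p(k+1)^\top P(k)$. The vectors \eqref{eq:p} form one whenever they exist. Given such a sequence, let $V_y(k):=\sum_ip_i(k)\|\xi^i(k)-y\|^2$. Summing \eqref{eq:basic} with weights $p_i(k+1)$ gives
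\begin{multline}\label{eq:V}
V_y(k+1)+\textstyle\sum_ip_i(k+1)\Delta_i(k)\\
\le V_y(k)+\textstyle\sum_i\frac2{q_i}h^i_{\sigma(k)}(y).
\end{multline}
The last sum vanishes for $y=0$. Hence, if $\liminf_kp_i(k)>0$ for all $i$, the trajectory is bounded and $\sum_kD(k)<\infty$.

Finally, $T_m(\bx)$ is jointly continuous in $(m,\bx)$, because a proximal point depends continuously on its argument and on its positive weight. So the limit of a convergent trajectory is fixed by every mode that is a cluster point of the signal. This proves the claims on the limit in both theorems.

\subsection*{Proof of Lemma \ref{lem:energy}}
Follow arcs of weight at least $\alpha$ through successive modes. The set of agents reached from a given agent grows at each step until it contains all of them. Thus every product of $N-1$ matrices of the family has all entries at least $\alpha^{N-1}$. Such a product shrinks the difference between the largest and smallest entries of a vector by a factor at most $1-\alpha^{N-1}$. It follows that $\Phi(\infty,k)$ exists and $p_i(k)\ge\alpha^{N-1}$. In particular, the sequence has lasting influence. By \eqref{eq:V},
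\begin{equation}\label{eq:sumD}
\textstyle\sum_kD(k)\le\alpha^{1-N}\max_i\|\xi^i(0)\|^2 .
\end{equation}
Since $D(k)\ge\alpha\|\bx(k+1)-\bx(k)\|^2$ and $\bar\bx\in\cE$ is arbitrary, the lemma follows. \eop

\subsection*{Proof of Theorem \ref{th:main}}
Let $\delta(k)$ be the diameter of the set of the $2N$ points $\xi^j(k)$, $\xi^i(k+1)$. The bipartite graph that joins $\xi^i(k+1)$ to $\xi^j(k)$ when $a_{i,j}\ge\alpha$ is connected. The Cauchy--Schwarz inequality along a path gives $\delta(k)^2\le2ND(k)/\alpha$. The weights $q_i$ are bounded above and away from zero on $\cM$. So there is $C_0$, depending only on $\cM$, with
\begin{equation}\label{eq:diss}
\delta(k)^2+\textstyle\sum_ih^i_{\sigma(k)}(\xi^i(k+1))\le C_0D(k).
\end{equation}
Clearly (ii) implies (iii). We prove the other two implications.

\smallskip
\emph{(i) implies (ii).}
By \eqref{eq:sumD} and \eqref{eq:diss}, $\delta(k)\to0$. As the trajectory is bounded, there are $y\in\bR^n$ and a subsequence along which $\xi^i(k)\to y$ for all $i$.

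Let $X$ have rows $(\bar x^j)^\top$, so that $\langle g^i_m,v\rangle=(L_mXv)_i$. Then
\[
h^i_m(v)=\psi^i(v)+\gamma_i(m,Xv),
\]
where $\psi^i(v):=f^i(\bar x^i+v)-f^i(\bar x^i)-s_i(Xv)$. The function $\psi^i$ is lower semi-continuous, and $\psi^i=\min_mh^i_m\ge0$. By \eqref{eq:diss}, $\psi^i(\xi^i(k))\to0$. Hence $\psi^i(y)=0$, that is, $h^i_m(y)=\gamma_i(m,Xy)$ for all $m$.

Apply \eqref{eq:tame} with $\nu=Xy$ and $\nu^i=X\xi^i(k+1)$. Since $\delta(k)\to0$ and $p_i(k)\ge\alpha^{N-1}$, there is $\varepsilon_0>0$ such that these vectors are within $\rho$ of $\nu$ whenever $k$ is large and $V_y(k)\le\varepsilon_0$. For such $k$,
\[
\sum_ih^i_{\sigma(k)}(y)\le c\sum_ih^i_{\sigma(k)}(\xi^i(k+1))+cN^2\|X\|^2\delta(k)^2 .
\]
With \eqref{eq:V} and \eqref{eq:diss}, this gives $V_y(k+1)\le V_y(k)+C_1D(k)$ for a constant $C_1$.

Let $0<\varepsilon\le\varepsilon_0$. Choose a large $k_0$ in the subsequence with $V_y(k_0)+C_1\sum_{k\ge k_0}D(k)\le\varepsilon$. By induction, $V_y(k)\le\varepsilon$ for all $k\ge k_0$. Therefore $\xi^i(k)\to y$ for all $i$.

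\smallskip
\emph{(iii) implies (i).}
Suppose that $\cM$ is not tame. We construct a game in which the agents follow a slowly turning segment.

\emph{Step 1: Modes.}
There are $\nu\in\bR^N$, modes $m_l$ and vectors $\nu^i_l\to\nu$ such that $\Gamma_l:=\sum_i\gamma_i(m_l,\nu)>l\eta_l$, where
\[
\eta_l:=\textstyle\sum_i\gamma_i(m_l,\nu^i_l)+\sum_{i,j}\|\nu^i_l-\nu^j_l\|^2 .
\]
The $\Gamma_l$ are bounded, so $\eta_l\to0$. The gaps are uniformly Lipschitz, so $\Gamma_l\le\eta_l+o(1)\to0$. After passing to a subsequence and relabeling the agents, $\epsilon_l:=\gamma_1(m_l,\nu)/4\ge\Gamma_l/(4N)$. Thus $\epsilon_l>0$, $\epsilon_l\to0$ and $\eta_l/\epsilon_l\to0$.

Put $\zeta_l:=2^{-l}$. We select a further subsequence, one term at a time, and renumber it by $l=1,2,\dots$, so that
\begin{equation}\label{eq:sparse}
\begin{gathered}
\epsilon_l\le\zeta_l,\quad\|\nu^i_l-\nu\|\le\zeta_l^2,\quad\eta_l\le\zeta_l^2\epsilon_l,\\
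3\epsilon_{l+1}\le\zeta_l^2\epsilon_l,\quad\gamma_1(m_r,\nu^1_l)\ge3\epsilon_r\ \text{ for } r<l .
\end{gathered}
\end{equation}
The last requirement can be met because $\gamma_1(m_r,\nu)=4\epsilon_r$ and $\nu^1_l\to\nu$.

\emph{Step 2: Costs.}
Write the points of $\bR^{N+2}$ as $v=(v',v'')\in\bR^N\times\bR^2$. Let $\omega_l\in\bR^2$ be the unit vector at angle $2\pi\log_2l$, so that $\sum_l\|\omega_{l+1}-\omega_l\|^2<\infty$. Define
\[
\bar x^i:=(\mathbf e_i,0),\quad b_l:=(\nu,\omega_l),\quad z^i_l:=(\nu^i_l,\omega_l).
\]
Let $S_l$ be the segment from $0$ to $b_l$. The number $B:=\|b_l\|\ge1$ does not depend on $l$. Set $F^i(v):=s_i(v')$ for $i\ge2$, and
\[
F^1(v):=\max\Big\{s_1(v'),\ \sup_{r\ge1}\big[(L_{m_r}v')_1+\epsilon_r\dist(v,S_r)\big]\Big\}.
\]
These functions are convex and Lipschitz, and they vanish at $0$. Let $f^i(\bar x^i+v):=F^i(v)$ if $\|v\|\le B+1$, and $+\infty$ otherwise. For every $m\in\cM$ we have $\langle g^i_m,v\rangle=(L_mv')_i\le F^i(v)$. Hence $\bar\bx\in\cE$ and the game is admissible. Moreover,
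\begin{equation}\label{eq:lower}
h^1_{m_l}(v)\ge\epsilon_l\,\dist(v,S_l).
\end{equation}

At $v=z^1_l$, the $r$-th term of the supremum equals
\[
s_1(\nu^1_l)-\gamma_1(m_r,\nu^1_l)+\epsilon_r\dist(z^1_l,S_r).
\]
The distance is at most $3$ for all $r$, and at most $\zeta_l^2$ for $r=l$. Using \eqref{eq:sparse} in the three cases $r<l$, $r=l$ and $r>l$, we get $F^1(z^1_l)\le s_1(\nu^1_l)+\zeta_l^2\epsilon_l$. As $\|z^i_l\|\le B+1$, it follows that
\begin{equation}\label{eq:upper}
\textstyle\sum_ih^i_{m_l}(z^i_l)+\sum_{i,j}\|z^i_l-z^j_l\|^2\le2\zeta_l^2\epsilon_l .
\end{equation}

\emph{Step 3: One stage.}
Below, $C$ denotes constants that depend only on $\cM$ and $B$. Apply the mode $m_l=(P,Q)$ repeatedly, starting from any feasible state. Let $\bar p$ be the stationary probability vector of $P$, so that $\bar p_i\ge\alpha^{N-1}$, and put
\[
U_l(k):=\textstyle\sum_i\bar p_i\|\xi^i(k)-z^i_l\|^2 .
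\]
Both marginals of the array $\bar p_ia_{i,j}$ equal $\bar p$. Therefore
\begin{multline*}
\textstyle\sum_{i,j}\bar p_ia_{i,j}\|\xi^j(k)-z^i_l\|^2\\
=U_l(k)+2\textstyle\sum_{i,j}\bar p_ia_{i,j}\langle\xi^j(k)-\xi^1(k),z^j_l-z^i_l\rangle .
\end{multline*}
The last term is at most $2\delta(k)\max_{i,j}\|z^i_l-z^j_l\|$. By Young's inequality, \eqref{eq:diss} and \eqref{eq:upper}, it is at most $\alpha^{N-1}D(k)+C\zeta_l^2\epsilon_l$. Now sum \eqref{eq:basic}, with $z=z^i_l$ and weights $\bar p_i$. The term $\alpha^{N-1}D(k)$ is absorbed by the left side, and \eqref{eq:upper} yields
\begin{equation}\label{eq:drift}
U_l(k+1)\le U_l(k)+C\zeta_l^2\epsilon_l .
\end{equation}

Let $\tau_l:=\lceil1/(\zeta_l\epsilon_l)\rceil\ge4^l$. By \eqref{eq:sumD}, one of the steps numbered $\tau_l+1,\dots,2\tau_l$ has $D\le C\zeta_l\epsilon_l$. We end the stage right after such a step, and call that time $k_l$. By \eqref{eq:diss}, \eqref{eq:lower} and $\epsilon_l\le\zeta_l$, there is $t_l\in[0,1]$ with
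\begin{equation}\label{eq:end}
\|\xi^i(k_l)-t_lb_l\|\le C\zeta_l\quad\text{for all } i .
\end{equation}
By \eqref{eq:drift}, $U_l$ increases by at most $C\zeta_l$ over the whole stage.

\emph{Step 4: Concatenation.}
Let $l_0$ be a power of $2$. Start from $\xi^i(0)=b_{l_0}=(\nu,(1,0))$, which does not depend on $l_0$, and set $k_{l_0}=0$ and $t_{l_0}=1$. Run the stages $l_0+1,l_0+2,\dots$ in turn. All the vectors involved have norm at most $B+1$, and $\|z^i_l-b_l\|\le\zeta_l^2$. So $U_l(k_l)\le U_l(k_{l-1})+C\zeta_l$ and \eqref{eq:end} give
\[
\|t_lb_l-b_l\|^2\le\|t_{l-1}b_{l-1}-b_l\|^2+C\zeta_l .
\]
Since $\|tb_{l-1}-b_l\|^2=B^2(1-t)^2+t\|\omega_l-\omega_{l-1}\|^2$ and $B\ge1$,
\[
(1-t_l)^2\le(1-t_{l-1})^2+\|\omega_l-\omega_{l-1}\|^2+C\zeta_l .
\]
The increments are summable. Hence, if $l_0$ is large, $t_l\ge1/2$ for all $l\ge l_0$. The last two coordinates of $\xi^1(k_l)$ are $t_l\omega_l+o(1)$, and $\omega_l$ does not converge. So the trajectory does not converge. Every stage lasts more than $4^{l_0}$ steps, and $l_0$ can be arbitrarily large. Thus (iii) fails. \eop

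\subsection*{Proof of Proposition \ref{prop:tests}}
(a) For fixed $\nu$, the sum $\sum_i\gamma_i(m,\nu)=\sum_is_i(\nu)-\langle L_m^\top\one,\nu\rangle$ takes finitely many values. When it is zero, \eqref{eq:tame} is trivial. For small $\rho$, replacing $\nu$ by the $\nu^i$ changes the sum by at most half of its least positive value, uniformly in $m$. So $c=2$ works.

(b) The function $\gamma_i(m,\cdot)$ is a convex combination of the functions $\phi=s_i-\langle\ell,\cdot\rangle$, where $\ell$ ranges over the vertices of $\cL_i$. These are finitely many, continuous and non-negative. Hence they all satisfy $\phi(\nu)\le2\phi(\nu')$ for $\nu'$ in one neighborhood of $\nu$. Again $c=2$ works.

(c) By (b), only necessity remains. Let $\cM$ be a tame product family, fix $i$, and assume that $\cL_i$ is not a point. Let $\mathcal F(\nu)$ be the face of $\cL_i$ on which $\langle\cdot,\nu\rangle$ is maximal. Given $\nu$, take $\rho$ from Definition~\ref{def:tame} and let $\|\nu'-\nu\|\le\rho$. An extreme point of $\mathcal F(\nu')$ is extreme in $\cL_i$, so it is the $i$-th row of some $L_m$. By the product structure, we can choose this $m$ with $\gamma_j(m,\nu')=0$ for all $j$. Then \eqref{eq:tame}, with all $\nu^j=\nu'$, gives $\gamma_i(m,\nu)=0$. Thus $\mathcal F(\nu')\subseteq\mathcal F(\nu)$.

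Consider the unit sphere of the subspace parallel to the affine hull of $\cL_i$. Finitely many of these neighborhoods, with centers $\nu_1,\dots,\nu_R$ on the sphere, cover it. So the proper faces $\mathcal F(\nu_r)$ cover the relative boundary of $\cL_i$. Suppose that a point $\ell\notin\cL_i$ of the affine hull satisfied $\langle\ell,\nu_r\rangle\le s_i(\nu_r)$ for all $r$. The segment from a relative interior point to $\ell$ would cross the relative boundary at a point where all these inequalities are strict, which is impossible. Hence the compact set $\cL_i$ is a polyhedron, and therefore a polytope. \eop

\subsection*{Proof of Proposition \ref{prop:balanced}}
Let $\bx^*\in\fix(T_m)$. Applied to the constant trajectory, \eqref{eq:sumD} and \eqref{eq:diss} show that $x^{*,i}=\bar x^i+y$ for a common $y$, and that $h^i_m(y)=0$ for all $i$. Balance gives $\sum_ig^i_{m'}=0$, so $\sum_ih^i_{m'}(y)$ does not depend on $m'\in\cM$. Hence $h^i_{m'}(y)=0$ for all $i$ and $m'$. Thus $y$ minimizes every $h^i_{m'}$, and $\bx^*\in\cE$. Convergence to a PNWE now follows from Theorem~\ref{th:main} and Proposition~\ref{prop:tests}(a), since the signal has a cluster point in $\cM$.

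For the rate, put $d_k:=\dist(\bx(k),\cE)$ and $R_k:=\sum_{t\ge k}\|\bx(t+1)-\bx(t)\|^2$. Lemma~\ref{lem:energy} and linear regularity give
\[
R_k\le\alpha^{-N}d_k^2\le K(R_k-R_{k+1}).
\]
So $R_k\le(1-1/K)^k\alpha^{-N}d_0^2$, and $d_k^2\le\kappa^2R_k$. \eop

\subsection*{Proof of Theorem \ref{th:sequence}}
(i) Take $\bar\bx$ from Assumption~\ref{ass:poly}. By \eqref{eq:V}, the trajectory is bounded and $\sum_kD(k)<\infty$. For given $i$ and $k$, abbreviate $w=\xi^i(k+1)$, $u=\sum_ja_{i,j}\xi^j(k)$, $h=h^i_{\sigma(k)}$ and $\varsigma=\sum_ja_{i,j}\|\xi^j(k)-u\|^2$. Then
\begin{equation}\label{eq:split}
\Delta_i(k)=\|w-u\|^2+\varsigma+\tfrac2{q_i}h(w).
\end{equation}

\emph{Step 1: A local estimate.}
We claim that for every $y\in\bR^n$ and all small $\rho>0$, the following holds for all $i$ and $k$:
\begin{equation}\label{eq:local}
\|w-y\|\le2\rho\ \Rightarrow\ \|w-y\|^2\le\|u-y\|^2+\Delta_i(k).
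\end{equation}
Let $\mathcal D:=\dom f^i-\bar x^i$, which contains $w$. Suppose first that $y\in\mathcal D$. Write $\mathcal K_i$ as the convex hull of finitely many points $g_r$ plus the cone generated by finitely many vectors $c_r$. On $\mathcal D$, $h$ is a non-negative combination of the functions
\[
v\mapsto f^i(\bar x^i+v)-f^i(\bar x^i)-\langle g_r,v\rangle,\qquad v\mapsto-\langle c_r,v\rangle .
\]
They are lower semi-continuous, and they are non-negative on $\mathcal D$ because $\mathcal K_i\subseteq\partial f^i(\bar x^i)$. At points of $\mathcal D$ near $y$, each is therefore at least half of its value at $y$. So $h(y)\le2h(w)$ for small $\rho$, uniformly in $k$. By \eqref{eq:split}, the right side of \eqref{eq:basic} with $z=y$ is
\[
\|u-y\|^2+\varsigma+\tfrac2{q_i}h(y)\le\|u-y\|^2+2\Delta_i(k),
\]
which proves \eqref{eq:local}.

Now let $y\notin\mathcal D$. If $\mathcal D$ is closed, \eqref{eq:local} is vacuous for small $\rho$. Otherwise $q_i(k)\le\bar q$ for all $k$, and the pulls on agent $i$ are bounded. Lower semi-continuity gives $h\ge\bar q$ near $y$, uniformly in $k$. Then $\Delta_i(k)\ge2\ge\|w-y\|^2$ for small $\rho$. The claim follows.

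\emph{Step 2: Finitely many cluster points.}
For $y$ and $\rho$ as above, define
\[
\varphi(v):=\big(\max\{0,\,1-\|v-y\|^2/\rho^2\}\big)^2 .
\]
We first show that $\varphi(w)\ge\varphi(u)-2\Delta_i(k)/\rho^2$. If $\|w-y\|\le2\rho$, this follows from \eqref{eq:local}, since $\varphi$ is a non-increasing, $2/\rho^2$-Lipschitz function of $\|v-y\|^2$. Otherwise, either $\varphi(u)=0$, or $\Delta_i(k)\ge\|w-u\|^2\ge\rho^2$, and the inequality holds in both cases.

The gradient of $\varphi$ is $8/\rho^2$-Lipschitz. Expanding around $u$ gives $\varphi(u)\ge\sum_ja_{i,j}\varphi(\xi^j(k))-4\varsigma/\rho^2$. Hence $\mu(k):=\sum_ip_i(k)\varphi(\xi^i(k))\in[0,1]$ satisfies
\[
\mu(k+1)\ge\mu(k)-6D(k)/\rho^2 ,
\]
and so $\mu(k)$ converges.

Let $Y$ be the set of all cluster points of the $N$ sequences $\xi^i(\cdot)$. If $y\in Y$, the limit of $\mu(k)$ is positive, because $\liminf_kp_i(k)>0$ for all $i$. So, for every small $\rho$ and \emph{all} large $k$, some $\xi^i(k)$ is within $\rho$ of $y$. As there are only $N$ agents, $Y$ has at most $N$ points.

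\emph{Step 3: Each agent settles.}
We use groups of agents with finite flow between them, as in the decomposition--separation approach to linear averaging \cite{BM}. Choose $\beta>0$ such that distinct points of $Y$ are at least $3\beta$ apart. For large $k$, each $\xi^i(k)$ is within $\beta$ of exactly one point of $Y$. Fix $y\in Y$. Let $\chi_i(k)=1$ if that point is $y$, and $\chi_i(k)=0$ otherwise.

If $\chi_i(k+1)\ne\chi_j(k)$, then $\|\xi^i(k+1)-\xi^j(k)\|\ge\beta$. Thus $\|\chi(k+1)-P(k)\chi(k)\|_\infty\le D(k)/\beta^2$. For a large $k_0$, it follows that
\[
\|\chi(t)-\Phi(t,k_0)\chi(k_0)\|_\infty\le1/4\quad\text{for all } t\ge k_0 .
\]
Since $\Phi(t,k_0)$ converges, the binary vector $\chi(t)$ is eventually constant. This holds for every $y\in Y$, so each $\xi^i(\cdot)$ has a single cluster point and converges.

\smallskip
(ii) Assumption~\ref{ass:poly} holds with $\bar\bx=0$ and $\mathcal K_i=\{0\}$. The dynamics are $x^i(k+1)=\theta_i(k)\sum_ja_{i,j}x^j(k)$, where $\theta_i=q_i/(1+q_i)$ can take any value in $(0,1)$. It suffices to find a non-convergent trajectory from $\one$ with $\theta_i(k)\in\{0,1\}$. Indeed, the states stay in $[0,1]$, so changing each $\theta_i(k)$ by at most $\varepsilon2^{-k-1}$ changes them by at most $\varepsilon$. Below, $\theta_i(k)=1$ unless stated otherwise.

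Suppose that $\Phi(t,k)\mathbf e_j$ has no limit for some $k$ and $j$. Since $\Phi(t,0)=\Phi(t,1)P(0)$, there is such a pair with $k\ge1$. Setting $\theta_i(k-1)=0$ for $i\ne j$ gives $\bx(t)=\Phi(t,k)\mathbf e_j$ for $t\ge k$.

In the remaining case, all the limits exist and $\liminf_kp_j(k)=0$ for some $j$. We choose times $1\le k_1<k_2<\cdots$ with $Np_j(k_l)\le2^{-l-2}$, and set $\theta_j(k_l-1)=0$, so that $x^j(k_l)=0$. If only the first $l$ resets are made, then $\bx(t)\ge\one-\sum_{r\le l}\Phi(t,k_r)\mathbf e_j$ for $t\ge k_l$, and hence $\liminf_tx^j(t)\ge3/4$. We can thus choose $k_{l+1}$ so late that $x^j(k_{l+1}-1)\ge1/2$. The resulting sequence $x^j(\cdot)$ does not converge. \eop

\subsection*{Proof of Corollary \ref{cor:recip}}
Let $\underline a:=\inf_{i,k}a_{i,i}(k)>0$. By \cite[Th.~1]{PFT}, such a sequence is approximately reciprocal if and only if it has an absolute probability sequence $\tilde p$ with $\inf_{j,k}\tilde p_j(k)>0$. Under lasting influence, \eqref{eq:p} is such a sequence, since $p_j(k)\ge\underline a\,p_j(k+1)$ makes the initial terms positive as well.

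Conversely, let $\tilde p$ be given. Steps 1 and 2 of the preceding proof apply with $\tilde p$ in place of $p$, to the costs $f^i=0$ and from any starting time. So every trajectory of linear averaging has finitely many cluster points. Its steps tend to zero, because $D(k)\ge\underline a\|\bx(k+1)-\bx(k)\|^2$. Hence it converges, and $\Phi(\infty,k)$ exists, a fact also known from \cite{TN}. Finally, $\tilde p(k)^\top=\tilde p(t)^\top\Phi(t,k)\le\one^\top\Phi(t,k)$ gives $p(k)\ge\tilde p(k)/N$. \eop

\end{document}
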